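# An Exponential Separation between Regularizers for Noisy ProxQuant

Claude

*Autonomous unpublished manuscript*

## Abstract

ProxQuant trains binary weights by alternating gradient steps with prox steps for a regularizer of increasing strength. Its guarantee concerns stationarity and leaves open the loss of the binary vector that it returns. We study this loss when the gradient noise is absent or isotropic Gaussian, and show that it depends drastically on the shape of the regularizer.

We construct a smooth, strongly convex loss in dimension $d$ on which every regularizer that is a convex function of each weight's distance to $\{\pm1\}$ fails. This includes both binary regularizers proposed for ProxQuant. With high probability, a run started at the full-precision optimum stays a factor $\Omega(d^{1/9})$ above the binary optimum for $\exp(\Omega(d^{1/9}))$ steps. This holds for all predetermined regularization schedules, step sizes at most the inverse smoothness, and noise temperatures whose ratio over the run is at most a constant times $d^{1/9}$.

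With a regularizer that has a parabolic cap, the same iteration comes within a constant factor of the optimum on this loss in polynomially many steps. More generally, for nonnegative smooth losses whose Hessian is Lipschitz or is dominated by a fixed matrix, it attains a worst-case optimal bound on the expected cost of quantization, up to an arbitrarily small additive error.

## 1 Introduction

Binary weights make a neural network cheap to store, but they turn training into a discrete problem. One way to keep it continuous is to penalize the distance from the weights to $\{\pm1\}^d$ and to raise the penalty gradually. This is the ProxQuant method of Bai, Wang and Liberty [1]. Unlike BinaryConnect [2], it evaluates gradients between the quantized points, and its authors prove that it converges to stationarity when the regularizer is differentiable and its strength is fixed.

Stationarity says little about the output, because a strong regularizer creates a stationary point near every sign pattern. The hope is that a slow increase of the penalty, helped by gradient noise, selects a good pattern. We ask whether the guarantee of [1] can be improved to a bound on the loss of that pattern. Our contributions are as follows.

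- **A lower bound (Section 4.1).** For the W-shaped and squared-distance regularizers of [1], no near-optimality guarantee holds in polynomial time, even for a strongly convex loss and a perfect warm start. The bound covers every predetermined regularization schedule, monotone or not. It allows Gaussian noise at any temperature, provided the temperature varies by at most a factor of order $d^{1/9}$ during the run.
- **An upper bound (Section 4.2).** With a parabolic cap on the regularizer, small Gaussian noise and an affine schedule, ProxQuant raises the expected loss by at most $\frac12\sum_k\sigma_k$ plus a small error, in polynomial time. Here $\sigma_k$ is the largest curvature that the loss can have in all directions on $k$ coordinates. The loss must be smooth, with a Lipschitz or dominated Hessian, but need not be convex. For a fixed positive semidefinite dominating matrix, the bound holds up to a constant factor after a number of steps independent of $d$.
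- **Separation and optimality (Section 4.3).** The two regularizers are exponentially far apart on one instance. No algorithm can improve $\frac12\sum_k\sigma_k$ in the worst case, for any sequence $(\sigma_k)$.

### 1.1 Prior work

**Methodologies.** Concave penalties for binary programs go back to Raghavachari [3]. ConQ [4] uses a concave regularizer in proximal training of binary networks, and argues for it with a convergence analysis and experiments. Simões et al. [5] use a homotopy through Lasry–Lions envelopes. Our regularizer belongs to this tradition, and we do not claim the idea of concavity. To our knowledge, these works give neither a bound of our kind on the final loss nor a lower bound over all schedules.

**Theories.** Ma and Xiao [6] bound the fraction of unquantized weights at critical points of piecewise-affine regularization. Dockhorn et al. [7] note that ProxQuant with hard projection works poorly. Li et al. [8] identify limitations of training with stochastic rounding, and [9] proves exponential hitting times for it on quadratics. These negative results concern iterates confined to a grid. Our lower bound applies to real-valued iterates under an arbitrary homotopy.

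**Principled methods.** Discrepancy algorithms round a vector by walking in directions of low curvature. Larsen [10] obtains a hereditary $\ell_2$ guarantee for linear maps using eigendecompositions. Pesenti and Vladu [11] run a second-order walk on a nonlinear potential, and DiscQuant [12] brings discrepancy methods to network quantization. The *existence* of a binary point satisfying our upper bound is essentially implicit in the analysis of [11]. What is new is that ProxQuant finds one from gradients alone, without freezing weights or computing eigenvectors.

Our upper bound uses the interpolation analysis of Langevin algorithms [13, 14] and a probabilistic form of IMS localization [15]. The main lemma of our lower bound is similar in spirit to the coin problem for bounded-memory programs [16]. We also use coupling by change of measure [17].

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, and $c,C$ for positive universal constants. Losses are scaled to be $1$-smooth, meaning that their gradients are $1$-Lipschitz. We set $\operatorname{sign}(0)=1$.

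### 2.1 ProxQuant with gradient noise

Starting from full-precision weights $\theta_0=y_0=w\in[-1,1]^d$, we consider

$$
y_{t+1}=\theta_t-\eta_t\nabla L(\theta_t)+\sqrt{2\eta_t\tau_t}\,\xi_t,\qquad \theta_{t+1}=P_{t+1}(y_{t+1}). \tag{1}
$$

The $\xi_t$ are independent standard Gaussian vectors, and the scalar maps $P_t$ act coordinatewise. The binary model at time $t$ is $\operatorname{sign}(\theta_t)$.

ProxQuant with regularizer $R(\theta)=\sum_i r(\theta_i)$ takes $P_t$ to be the prox operator of a multiple of $r$, where

$$
\operatorname{prox}_{\gamma r}(y)=\arg\min_x\ \tfrac12(x-y)^2+\gamma r(x).
$$

We call $\tau_t$ the *temperature*. Batch gradients correspond to $\tau_t=0$. If the gradient noise has fixed variance, $\tau_t$ is proportional to the step size.

### 2.2 Distance regularizers as shrinkage maps

**Definition 1.** A map $P:\mathbb R\to\mathbb R$ is a *shrinkage map* if it is odd on $\mathbb R\setminus\{0\}$, satisfies $P(1)=1$, and is nondecreasing and $1$-Lipschitz on $(0,\infty)$.

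For $y>0$, the value $P(y)$ lies between $y$ and $1$. A jump at $0$ is allowed. If $r(x)=\phi(\operatorname{dist}(x,\{\pm1\}))$ with $\phi$ convex and nondecreasing, then $\operatorname{prox}_{\gamma r}$ is a shrinkage map for every $\gamma\ge0$ (Appendix A). The two binary regularizers of [1] are $\phi(s)=s$ and $\phi(s)=s^2$. Hard quantization and clipping to $[-1,1]$ are also shrinkage maps.

### 2.3 The curvature profile of a loss

**Assumption 1.** The loss $L:\mathbb R^d\to[0,\infty)$ is $C^2$ and $1$-smooth. There are $\rho\ge0$ and symmetric matrices $H(z)\preceq I$, measurable in $z$, such that

$$
\nabla^2L(\theta)\preceq H(z)+\rho\|\theta-z\|I\qquad\text{for all }\theta,z.
$$

This holds with $\rho=0$ if a fixed matrix $H\preceq I$ dominates the Hessian. It holds with $H=\nabla^2L$ if the Hessian is $\rho$-Lipschitz. Define

$$
\sigma_k=\sup_z\max_{|S|=k}\big[\operatorname{eig}_{\min}H(z)_{SS}\big]_+,\qquad \Gamma=\frac12\sum_{k=1}^d\sigma_k ,
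$$

where $H_{SS}$ is the principal submatrix on $S$. For constant $H\succeq0$, interlacing bounds $\sigma_k$ by the $k$-th largest eigenvalue. Also $\sigma_k\le\max_iH_{ii}$. Hence

$$
\Gamma\le\tfrac12\operatorname{tr}H\qquad\text{and}\qquad\Gamma\le\tfrac12\operatorname{rank}(H)\max_iH_{ii}. \tag{2}
$$

## 3 Quantized training with a capped regularizer

### 3.1 The regularizer

For $\delta\in(0,1/2]$, put $K=(1-\delta)/\delta$ and

$$
r_\delta(x)=\begin{cases}\frac12(1-\delta-x^2),&|x|\le1-\delta,\\[2pt] \frac K2(|x|-1)^2,&|x|\ge1-\delta.\end{cases} \tag{3}
$$

This function is nonnegative, vanishes exactly at $\pm1$, and has a $K$-Lipschitz derivative. It can be viewed as a smoothed W whose central cap has been widened to almost all of $[-1,1]$. For $\gamma<1$, its prox operator has slope $1/(1-\gamma)>1$ on the cap, so it is not a shrinkage map.

### 3.2 The homotopy

> **Algorithm 1 (ProxQuant with a capped regularizer).** Given $w\in[-1,1]^d$ and a small $\varepsilon>0$, set
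> $$\delta=\varepsilon^4,\quad\tau_t=\tau=\varepsilon^{14},\quad\eta_t=\eta=\varepsilon^{17},\quad\lambda_t=\varepsilon+\varepsilon^{33}t,\quad T=\lceil2\varepsilon^{-34}\rceil .$$
> Run (1) with $P_t=\operatorname{prox}_{\eta\lambda_tr_\delta}$ and return $\operatorname{sign}(\theta_T)$.

The algorithm does not use $H$. Its exponents are chosen to keep the proof short and are not intended for practice.

The following heuristic explains the cap. Along a path of local minimizers of $L+\lambda R$, the objective grows at rate $R$. This is at most about half the size of the set $S$ of unquantized weights. Local minimality forces $(\nabla^2L)_{SS}\succeq\lambda I$, so $|S|\le\#\{k:\sigma_k\ge\lambda\}$. Integrating over $\lambda$ gives $\Gamma$. The W-shaped regularizer has no curvature between its kinks, so it imposes no such constraint on $S$.

## 4 Theoretical analysis

We first prove the lower bound for shrinkage maps, then the guarantee for Algorithm 1, and then compare them. The proofs of the two theorems are in Appendix B.

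### 4.1 An exponential lower bound for distance regularizers

**Theorem 1 (Lower bound).** *There are universal constants $c,\kappa_0>0$ with the following property. For every integer $\kappa\ge\kappa_0$ and $d=4\kappa+8\kappa^9$, there is a $C^\infty$, $1$-smooth, strongly convex loss $L$ with minimizer $w\in[-1,1]^d$ and $L(w)=0$, such that*

$$\min_{\theta\in\{\pm1\}^d}L(\theta)\le3 .$$

*Fix any shrinkage maps $P_t$, any step sizes $\eta_t\in(0,1]$, and any temperatures with $\tau\le\tau_t\le\kappa\tau$ for some $\tau\ge0$, all nonrandom. Then, with probability at least $1-e^{-\kappa}$, iteration (1) started at $w$ satisfies*

$$
L(\operatorname{sign}\theta_t)\ge c\kappa\qquad\text{for all }0\le t\le e^\kappa .
$$

The loss is explicit. Let $a=1/\kappa$, $b=\kappa^{-8}$ and $\psi(x)=\sqrt{1+x^2}-1$. Split the coordinates into three blocks:

| block $j$ | size $n_j$ | scale $b_j$ | warm start $\omega_j$ |
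|---|---|---|---|
| 1 | $4\kappa$ | $1$ | $1/2$ |
| 2 | $4\kappa^9$ | $b$ | $1/2$ |
| 3 | $4\kappa^9$ | $b$ | $1$ |

Let $L=L_1+L_2+L_3$, where $L_j$ depends only on block $j$ and

$$
L_j(x)=b_j\Big[\frac a2\|x-\omega_j\mathbf1\|^2+(1-a)\,n_j\,\psi\big(\operatorname{mean}(x)-\omega_j\big)\Big]. \tag{4}
$$

**Remark.** A good binary point must flip about a quarter of the weights in blocks 1 and 2, and almost none in block 3. At low temperature, block 1 never flips a weight. At higher temperature, the gradients in blocks 2 and 3 are faint compared with the noise. The main step is to show that no schedule of length $e^\kappa$ can amplify this faint signal. Without it, the iteration cannot flip many weights in block 2 while sparing block 3.

**Remark.** The hyperparameters may be tuned to $L$, and the conclusion covers the best iterate. The instance itself is easy: one round of unbiased stochastic rounding of $w$ has expected loss below $4$ (Appendix B.1).

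### 4.2 A loss guarantee for the capped regularizer

**Theorem 2 (Upper bound).** *There are universal constants $C,\varepsilon_0>0$ with the following property. Let $L$ satisfy Assumption 1, let $w\in[-1,1]^d$, and run Algorithm 1 with $\varepsilon\le\min\{\varepsilon_0,(1+\rho\sqrt d)^{-1}\}$.*

*(a) If $\varepsilon\le1/d$, then*
$$\mathbb E\,L(\operatorname{sign}\theta_T)\le L(w)+\Gamma+C\varepsilon\,(L(w)+d).$$

*(b) If $H(z)\succeq0$ for all $z$, then*
$$\mathbb E\,L(\operatorname{sign}\theta_T)\le L(w)+128\,\Gamma+C\varepsilon\,(L(w)+d).$$

**Remark.** For $\rho=0$, the number of steps in (b) does not depend on $d$. The term $\varepsilon d$ is of order $\varepsilon$ times the cost $d/2$ that quantizing a $1$-smooth loss can incur.

**Remark.** Consider a linear model on $n$ samples with data matrix $X$, where $\|X\|^2\le n$. Let $L$ be the average of nonnegative $C^2$, $1$-smooth, possibly nonconvex sample losses. Then $H=X^\top X/n$ is admissible, and (2) gives $\Gamma\le\frac n2\max_iH_{ii}$. The corresponding bound for stochastic rounding is $\frac12\operatorname{tr}H$. For features of equal norm, this is a gain of a factor $d/n$.

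### 4.3 Separation and optimality

**Corollary 3 (Separation).** *On the loss (4), Algorithm 1 with $\varepsilon=c'/d$, for a small universal $c'$, has expected loss at most $7$ after $O(d^{34})$ steps.*

*Proof.* The Hessian is dominated by the block diagonal matrix $H$ with blocks $b_j[aI+(1-a)\mathbf1\mathbf1^\top/n_j]$. Its trace is at most $13+2b$. Apply (2) and Theorem 2(a). ∎

Every binary point has loss at least $1$, from the quadratic terms of blocks 1 and 2. So this is a constant-factor approximation. Algorithm 1 has constant step size and temperature, and satisfies every hypothesis of Theorem 1 except that its prox is not a shrinkage map.

**Proposition 4 (Optimality).**

*(a) For every sequence $1\ge\sigma_1\ge\dots\ge\sigma_d\ge0$, there is a quadratic loss with this profile and a point $w\in[-1,1]^d$ such that every binary point has loss $L(w)+\Gamma$.*

*(b) For $L(\theta)=\frac12\|A(\theta-w)\|^2$ with $\|A\|\le1$ and $H=A^\top A$, we have*

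$$2\Gamma\le(1+\log d)\operatorname{herdisc}(A)^2,\qquad \operatorname{herdisc}(A):=\max_S\min_{x\in\{\pm1\}^S}\|A_Sx\|,$$

*where $A_S$ consists of the columns in $S$.*

*Proof.* For (a), take $L(\theta)=\frac12\sum_k\sigma_k\theta_k^2$ and $w=0$. For (b), let $S$ attain $\sigma_k$. Every $x\in\{\pm1\}^S$ has $\|A_Sx\|^2\ge k\sigma_k$, so $\sigma_k\le\operatorname{herdisc}(A)^2/k$. Sum over $k$. ∎

Thus the coefficient of $\Gamma$ in Theorem 2(a) cannot be lowered by any algorithm. On least squares, ProxQuant recovers Larsen's $O(\sqrt{\log d})$ hereditary guarantee [10], up to the additive error. By Theorem 2(b), it does so with a number of matrix–vector products that depends only on $\varepsilon$.

## 5 Conclusion

With Gaussian gradient noise, the stationarity guarantee of ProxQuant cannot be upgraded to polynomial-time near-optimality for its original binary regularizers, within the class of runs in Theorem 1. A parabolic cap gives a loss guarantee that is optimal for the curvature profile. Our lower bound does not cover momentum, Adam, schedules that react to the trajectory, or wider ranges of temperature. Our exponents and constants are far from practical. Removing these restrictions and treating multi-bit weights remain open.

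## Appendix A. Additional results on regularization

**Distance regularizers.** Let $r(x)=\phi(\operatorname{dist}(x,\{\pm1\}))$ and $y>0$. Replacing a negative $x$ by $-x$ strictly decreases the prox objective. On $x\ge0$, the function $r$ agrees with the convex function $\phi(|x-1|)$. The prox of this convex function is nondecreasing, is $1$-Lipschitz and fixes $1$. It therefore maps $y$ to a positive number, which equals $\operatorname{prox}_{\gamma r}(y)$. Since $r$ is even, $\operatorname{prox}_{\gamma r}$ is a shrinkage map.

**The capped regularizer.** For $\gamma<1$, solving $x+\gamma r_\delta'(x)=y$ gives

$$
\operatorname{prox}_{\gamma r_\delta}(y)=\begin{cases}\dfrac y{1-\gamma},&|y|\le(1-\gamma)(1-\delta),\\[6pt] \dfrac{y+\gamma K\operatorname{sign}y}{1+\gamma K},&\text{otherwise.}\end{cases}
$$

This map is Lipschitz and preserves signs. We will also use

$$
(|x|-1)^2\le4r_\delta(x),\qquad x^2\le2+4r_\delta(x). \tag{5}
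$$

In the wells, both follow from $K\ge1$. On the cap, the second is trivial. For the first, $(1-x)^2-4r_\delta(x)$ is convex on $[0,1-\delta]$ and nonpositive at both endpoints.

## Appendix B. Proofs of theoretical results

### B.1 Proof of Theorem 1

Throughout, $\kappa$ is sufficiently large, $s_t=\sqrt{2\eta_t\tau_t}$, and $P_0$ is the identity.

Since $0<\psi''\le1$, the Hessian of $L_j$ lies between $ab_jI$ and $b_jI$. Set a quarter of the weights in blocks 1 and 2 to $-1$, and all other weights to $+1$. Each of these two blocks then contributes $\frac38ab_jn_j=\frac32$, so the loss is $3$. With $H$ as in Corollary 3, unbiased stochastic rounding has expected loss at most $\frac12\sum_iH_{ii}(1-w_i^2)\le\frac38(9+b)<4$.

**Lemma 5 (Confinement).** *Let $\Delta_t\ge0$ be adapted to the standard Gaussian vectors $\xi_0,\dots,\xi_{t-1}\in\mathbb R^n$, with $\Delta_0=0$. Suppose $\Delta_{t+1}\le\|v_t+s_t\xi_t\|$, where $v_t$ is adapted and $\|v_t\|\le(1-\alpha_t)\Delta_t$. Suppose $\alpha_t\in(0,1]$ and $s_t^2\le V\alpha_t$ are nonrandom. Then*

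$$\mathbb P(\Delta_t\ge x)\le\exp\Big(\frac n2-\frac{x^2}{4V}\Big).$$

*Proof.* Put $q=s_t^2/(2V)\le\alpha_t/2$. A Gaussian integral gives

$$
\mathbb E\big[e^{\Delta_{t+1}^2/4V}\mid\text{past}\big]\le(1-q)^{-n/2}\exp\frac{(1-\alpha_t)^2\Delta_t^2}{4V(1-q)}\le e^{\alpha_tn/2}\big(e^{\Delta_t^2/4V}\big)^{1-\alpha_t}.
$$

By Jensen's inequality and induction, $\mathbb Ee^{\Delta_t^2/4V}\le e^{n/2}$. Apply Markov's inequality. ∎

#### Low temperature: $\tau\le\kappa^{-4}$

Consider only block 1. Let $\tilde P_t$ equal $P_t$ on $(0,\infty)$ and the constant $P_t(0+)$ elsewhere. This map is $1$-Lipschitz on $\mathbb R$. Let $\tilde y_t$ follow (1) with $\tilde P_t$ in place of $P_t$, and let $y^\circ_t$ follow the same recursion without noise.

By symmetry, $y_t^\circ$ is a multiple of $\mathbf1$. Its entries stay in $[1/2,1]$, because $0\le\psi'(u)\le u$ for $u\ge0$, so both the gradient step and $\tilde P_t$ preserve this interval.

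The gradient step is $(1-\eta_ta)$-Lipschitz. Lemma 5 therefore applies to $\Delta_t=\|\tilde y_t-y_t^\circ\|$ with $\alpha_t=\eta_ta$, $n=4\kappa$ and $V=2\kappa^{-2}$. It gives

$$\mathbb P(\Delta_t\ge1/2)\le\exp(2\kappa-\kappa^2/32).$$

With probability at least $1-e^{-\kappa}$, all entries of $\tilde y_t$ are thus positive for all $t\le e^\kappa$. On this event $y_t=\tilde y_t$, every sign in block 1 is $+1$, and $L_1(\operatorname{sign}\theta_t)\ge2\kappa\,\psi(1/2)$.

#### High temperature: $\tau>\kappa^{-4}$

Let $\mu=ab=\kappa^{-9}$ and $f_t=(1-\eta_t\mu)P_t$. Since $|\psi'|\le1$, each coordinate of blocks 2 and 3 obeys

$$y_{t+1,i}=f_t(y_{t,i})+\eta_tg_t+s_t\xi_{t,i}$$

for some random $g_t$ with $|g_t|\le b$. For a *constant* $g\in\{-b,0,b\}$, define the scalar chain

$$
Y^g_{t+1}=f_t(Y^g_t)+\eta_tg+s_t\xi_t,\qquad Y_0^g=\omega\in\{1/2,1\}. \tag{6}
$$

Almost surely, no chain or coordinate hits $0$, and $f_t$ is nondecreasing off $0$. Driving (6) with the noise of coordinate $i$ therefore gives

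$$
Y^{-b}_{t,i}\le y_{t,i}\le Y^{b}_{t,i}. \tag{7}
$$

The bounding chains are independent across $i$.

**Lemma 6 (No amplification).** *For $T\le e^\kappa$ and $g=\pm b$,*

$$|\mathbb E\operatorname{sign}Y_T^g-\mathbb E\operatorname{sign}Y_T^0|\le C\kappa^{-1/2}.$$

*Proof.* Put $\zeta=e^{-2\kappa}$ and $\ell=3\kappa/\mu=3\kappa^{10}$. Cut time into windows $0=t_0<\dots<t_J=T$, where window $k$ runs from $t_k$ to $t_{k+1}$. We choose them so that each has duration $\sum\eta_t\le\ell+1$, and each except the last has duration at least $\ell$. Let $Q_k^g$ be the transition operator of (6) across window $k$, and write $Q_k=Q_k^0$.

*Step 1: the chains are confined.* Let $B=\kappa+4\kappa\sqrt{\tau/\mu}$ and $\Delta_t=(|Y_t^g|-\kappa)_+$. Since $b=\kappa\mu$,

$$|f_t(Y_t^g)+\eta_tg|\le\kappa+(1-\eta_t\mu)\Delta_t .$$

Let $v_t$ be the displacement of $f_t(Y_t^g)+\eta_tg$ from its projection onto $[-\kappa,\kappa]$. Lemma 5 with $n=1$ and $V=2\kappa\tau/\mu$ gives

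$$
\mathbb P(|Y_t^g|>B)\le2\zeta. \tag{8}
$$

*Step 2: the modulus forgets its past.* Since $f_t$ is odd, $|Y^0_t|$ has the law of the chain $z\mapsto|f_t(z)+s_t\xi_t|$ on $(0,\infty)$. Under common noise, this chain contracts distances by the factor $1-\eta_t\mu$.

Every window except the last contains a step with $\eta_t\ge1/T$ that comes after duration at least $\ell-2$. Start two copies in $(0,B]$, use common noise until that step, and then compare the two Gaussians. The total variation distance at the end of the window is at most

$$
Be^{-\mu(\ell-2)}\sqrt{T/\tau}\le\kappa^6e^{1-3\kappa}e^{\kappa/2}\le\zeta .
$$

Combine this with (8). For $k\le J-2$, every even $\varphi:\mathbb R\to[0,1]$, and $0<|y|\le B$,

$$
\big|Q_k\varphi(y)-\mathbb E\varphi(Y^0_{t_{k+1}})\big|\le3\zeta. \tag{9}
$$

*Step 3: one window barely feels the drift.* Over one window, the likelihood ratio of drift $g$ against drift $0$ is $Z=e^{G-v/2}$. Here $G\sim N(0,v)$ and $v\le(\ell+1)b^2/(2\tau)\le2\kappa^{-2}$.

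We have $\mathbb E(Z-1)^2\le1$ and $\mathbb P(|G|>4\kappa^{-1/2})\le2\zeta^2$. When $|G|\le4\kappa^{-1/2}$, we have $|Z-1|\le5\kappa^{-1/2}$. Using Cauchy–Schwarz on the complementary event, we obtain for $|\varphi|\le2$

$$
|Q^g_k\varphi-Q_k\varphi|\le5\kappa^{-1/2}\,Q_k|\varphi|+3\zeta. \tag{10}
$$

*Step 4: the prediction of the final sign has bounded variation.* Define

$$h_k(y)=\mathbb E[\operatorname{sign}Y_T^0\mid Y^0_{t_k}=y],\qquad M_k=h_k(Y^0_{t_k}),\qquad m_k=\mathbb E|M_k|.$$

The function $h_k$ is odd, $M_k$ is a martingale, and $m_k\le1$ is nondecreasing. Since $|h_{k+1}|$ is even, (9) gives

$$|h_k(y)|\le Q_k|h_{k+1}|(y)\le m_{k+1}+3\zeta\qquad(k\le J-2,\ 0<|y|\le B).$$

Let $k\le J-3$. Outside an event of probability $4\zeta$, both $|M_k|$ and $|M_{k+1}|$ are at most $m_{k+2}+3\zeta$. The variable $\operatorname{sign}(M_k)(M_{k+1}-M_k)$ has mean zero, so

$$
\mathbb E|M_{k+1}-M_k|=2\,\mathbb E\big(\operatorname{sign}(M_k)M_{k+1}-|M_k|\big)_+\le2(m_{k+2}-m_k)+C\zeta. \tag{11}
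$$

*Step 5: telescoping.* Let

$$V_k(y)=\mathbb E\big[\,|h_{k+1}(Y^0_{t_{k+1}})-h_k(y)|\ \big|\ Y^0_{t_k}=y\big].$$

This is an even function with values in $[0,2]$. Apply (10) at $y$ to $\varphi=h_{k+1}-h_k(y)$, for which $Q_k\varphi(y)=0$. Averaging over $y=Y^g_{t_k}$ and summing over $k$ gives

$$
\big|\mathbb E\operatorname{sign}Y_T^g-h_0(\omega)\big|\le5\kappa^{-1/2}\sum_{k<J}\mathbb EV_k(Y^g_{t_k})+3J\zeta .
$$

For $1\le k\le J-3$, apply (10) to $V_k$ on window $k-1$, and then use (8) and (9). This gives

$$
\mathbb EV_k(Y^g_{t_k})\le2\,\mathbb EV_k(Y^0_{t_k})+C\zeta=2\,\mathbb E|M_{k+1}-M_k|+C\zeta .
$$

By (11), these terms sum to at most $8+CJ\zeta$. At most three other terms remain, and each is at most $2$. Since $J\zeta\le e^{-\kappa}$, the lemma follows. ∎

**Lemma 7 (Flips are not selective).** *Fix $T$ and let $p(\omega)=\mathbb P(Y^0_T<0\mid Y_0^0=\omega)$. If $p(1/2)\ge1/8$, then $p(1)\ge c_0:=2^{-8}e^{-256}$.*

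*Proof.* Let $Y$ be the driftless chain started at $1/2$. Let $N$ be the first integer with $\sum_{t<N}s_t^2\ge2^{-10}$, or $N=\infty$ if there is none. Put $G_t=\sum_{j<t}s_j\xi_j$. By Kolmogorov's inequality, the event $\mathcal E=\{\sup_{t<N}|G_t|\le1/8\}$ has probability at least $15/16$.

While $Y_t>0$, we have $f_t(Y_t)\ge\min(Y_t,1)-\eta_t\mu$. Moreover, for $t<N$,

$$\mu\sum_{j<t}\eta_j\le2^{-10}\mu/(2\tau)<1/8.$$

On $\mathcal E$, induction therefore gives

$$
\min(Y_t,1)\ge\tfrac12+G_t-\max_{j\le t}G_j-\mu\sum_{j<t}\eta_j>0\qquad(t<N).
$$

Since $p(1/2)\ge1/8$, this forces $N\le T$.

Let $\Sigma=\sum_{t<N}s_t^2$. Run a second chain $Y'$ from $1$ with noise $\xi_t-\gamma_t$, where $\gamma_t=0$ for $t\ge N$ and

$$
s_t\gamma_t=\min\big\{(f_t(Y_t')-f_t(Y_t))_+,\ s_t^2/(2\Sigma)\big\}\qquad(t<N).
$$

The map $f_t$ is nondecreasing and $1$-Lipschitz on $(0,\infty)$. Hence on $\mathcal E$,

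$$0\le Y'_t-Y_t\le\frac12-\sum_{j<t}\frac{s_j^2}{2\Sigma}\qquad(t\le N).$$

The chains therefore merge by time $N$, and $\mathbb P(Y'_T<0)\ge1/8-1/16=1/16$.

We always have $\sum\gamma_t^2\le1/(4\Sigma)\le256$. Let $Z=\exp\sum_t(\gamma_t\xi_t-\gamma_t^2/2)$. Under the measure with density $Z$, the chain $Y'$ is the driftless chain started at $1$. Also $\mathbb EZ^{-1}\le e^{256}$. By Cauchy–Schwarz,

$$2^{-8}\le\mathbb P(Y_T'<0)^2\le\mathbb E[Z\,\mathbf 1\{Y'_T<0\}]\ \mathbb EZ^{-1}\le p(1)\,e^{256}.\qquad∎$$

To finish the high-temperature case, fix $T\le e^\kappa$. We use (7), Lemma 6, and Hoeffding's inequality for the $4\kappa^9$ independent bounding chains of a block. Each conclusion below holds with probability at least $1-e^{-c\kappa^9}$.

- If $p(1/2)<1/8$, then at most a fifth of the chains $Y^{-b}_{T,i}$ in block 2 are negative. The mean sign in that block is at least $3/5$, so $L_2(\operatorname{sign}\theta_T)\ge2\kappa\,\psi(1/10)$.
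- Otherwise, Lemma 7 shows that at least a fraction $c_0/2$ of the chains $Y^{b}_{T,i}$ in block 3 are negative. The mean sign in that block is at most $1-c_0$, so $L_3(\operatorname{sign}\theta_T)\ge2\kappa\,\psi(c_0)$.

A union bound over $T\le e^\kappa$ proves Theorem 1. ∎

### B.2 Proof of Theorem 2

Put $\nu=\varepsilon^{16}$, so that $\lambda_t=\varepsilon+\nu\eta t\in[\varepsilon,3/\varepsilon]$ for $t\le T$, and $\lambda_T\ge2/\varepsilon$. Let $N(s)=\#\{k:\sigma_k\ge s\}$. Set $\tilde N(s)=N(s)$ in case (a) and $\tilde N(s)=16N(s/8)$ in case (b). Then

$$\tilde\Gamma:=\frac12\int_0^\infty\tilde N(s)\,ds$$

equals $\Gamma$ or $128\Gamma$ respectively, and $\tilde\Gamma\le64d$. We repeatedly use that a nonnegative $M$-smooth function $f$ satisfies $\|\nabla f\|^2\le2Mf$.

**Lemma 8 (Counting).** *Let $\lambda\ge\varepsilon$ and $S\subseteq[d]$. Put $\Lambda=\operatorname{tr}(\lambda I-H(z)_{SS})_+$. Then*

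$$|S|\le\tilde N(\lambda-\varepsilon)+\varepsilon^{-2}\Lambda .$$

*Proof.* Write $s=\lambda-\varepsilon$. In case (a), if $H(z)_{SS}\succeq sI$ then $|S|\le N(s)$. Otherwise $\Lambda\ge\varepsilon$, and $|S|\le d\le1/\varepsilon\le\varepsilon^{-2}\Lambda$.

In case (b), if at least half the eigenvalues of $H(z)_{SS}$ are below $s$, then $\Lambda\ge\varepsilon|S|/2$, which suffices. Otherwise $H(z)_{SS}\succeq s\Pi$ for an orthogonal projection $\Pi$ of rank $q>|S|/2$.

We use the restricted invertibility theorem [18]. It states that for $0<\beta<1$, a nonzero $m\times m$ matrix $A$ has a set $S'$ of at least $\lfloor\beta^2\|A\|_F^2/\|A\|^2\rfloor$ columns with

$$A_{S'}^\top A_{S'}\succeq(1-\beta)^2\,\frac{\|A\|_F^2}{m}\,I.$$

Taking $A=\Pi$ and $\beta=1/2$ gives $N(s/8)\ge\lfloor q/4\rfloor$. Some diagonal entry of $\Pi$ is at least $1/2$, so also $N(s/8)\ge1$. Thus $N(s/8)\ge q/8\ge|S|/16$. ∎

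**Lemma 9 (Unquantized weights cause dissipation).** *Let $\lambda\ge\varepsilon$ and $F=L+\lambda R$. Let $x$ have a smooth positive density $p$ with finite second moment and finite Fisher information. Put $\mathcal I=\mathbb E\|\nabla F(x)+\tau\nabla\log p(x)\|^2$. Then*

$$
\mathbb ER(x)\le\tfrac12\tilde N(\lambda-\varepsilon)+\frac{\mathcal I}{2\nu}+C\varepsilon^2(\mathbb EL(x)+d).
$$

*Proof.* Given $x$, include each coordinate $i$ in a random set $S$, independently, with probability $\cos^2\chi(x_i)$, where

$$\chi(u)=\tfrac\pi2\min\{1,(|u|-1+2\delta)_+/\delta\}.$$

So $S$ contains every $i$ with $|x_i|\le1-2\delta$, and no $i$ with $|x_i|\ge1-\delta$. Independently, draw $z\sim N(x,\varepsilon^{10}I)$. Let $q(S,z\mid x)$ be the joint likelihood.

The score $\nabla_x\log q$ has mean zero given $x$. Its second moment is at most $d(\pi^2\delta^{-2}+\varepsilon^{-10})\le2d\varepsilon^{-10}$. The posterior density $p'=p(\cdot\mid S,z)$ satisfies $\nabla\log p'=\nabla\log p+\nabla_x\log q$. Therefore

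$$
\mathbb E\|\nabla F+\tau\nabla\log p'\|^2\le\mathcal I+2\tau^2d\varepsilon^{-10}. \tag{12}
$$

Let $\Pi$ project onto the eigenvectors of $H(z)_{SS}$ with eigenvalue below $\lambda$, regarded as vectors in $\mathbb R^d$. Given $(S,z)$, this projection is fixed. Use $\|u+v\|^2\ge4\langle\Pi u,\Pi v\rangle$ and integrate by parts against $p'$, noting that $\nabla F$ is Lipschitz. The left side of (12) is then at least $-4\tau\,\mathbb E\operatorname{tr}(\Pi\nabla^2F(x))$.

For $i\in S$ we have $r_\delta''(x_i)=-1$. By Assumption 1,

$$\operatorname{tr}(\Pi\nabla^2F(x))\le-\Lambda+d\rho\|x-z\|.$$

Since $\rho\,\mathbb E\|x-z\|\le\rho\sqrt d\,\varepsilon^5\le\varepsilon^4$, we conclude that

$$
\mathbb E\Lambda\le\mathcal I/(4\tau)+2\varepsilon^4d. \tag{13}
$$

Next let $v_i=\operatorname{sign}(x_i)(|x_i|-1)_+$. From (3),

$$
R(x)\le\tfrac12|S|+2\delta d+\tfrac K2\|v\|^2. \tag{14}
$$

Another integration by parts gives

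$$
\mathbb E\langle v,\nabla F+\tau\nabla\log p\rangle\ge\mathbb E\langle v,\nabla L\rangle+\lambda K\,\mathbb E\|v\|^2-\tau d .
$$

Hence

$$\lambda K\,\mathbb E\|v\|^2\le\tau d+\sqrt{\mathbb E\|v\|^2}\,\big(\sqrt{\mathcal I}+\sqrt{2\mathbb EL}\big).$$

Young's inequality and $K\ge\varepsilon^{-4}/2$ yield

$$
\tfrac K2\,\mathbb E\|v\|^2\le\frac{\tau d}\lambda+\frac{\mathcal I+2\mathbb EL}{\lambda^2K}\le\varepsilon^{13}d+2\varepsilon^2(\mathcal I+2\mathbb EL). \tag{15}
$$

Insert Lemma 8, (13) and (15) into (14). The coefficient of $\mathcal I$ is $\varepsilon^{-16}/8+2\varepsilon^2\le1/(2\nu)$. ∎

We now prove the theorem by tracking a free energy.

*Interpolation.* For real $u\in[\eta,T\eta]$, let $F_u=L+(\varepsilon+\nu u)R$. Each $F_u$ is $M$-smooth with $M=4\varepsilon^{-5}$. For $t\ge1$, optimality of the prox step gives $y_t=\theta_t+\eta\lambda_t\nabla R(\theta_t)$. Thus

$$y_{t+1}=y_t-\eta\nabla F_{t\eta}(\theta_t)+\sqrt{2\eta\tau}\,\xi_t .$$

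As in [13, 14], interpolate with a Brownian motion $W$:

$$
x_u=y_t-(u-t\eta)\nabla F_{t\eta}(\theta_t)+\sqrt{2\tau}\,(W_u-W_{t\eta}),\qquad t\eta\le u\le(t+1)\eta .
$$

Let $p_u$ be the density of $x_u$, let $\operatorname{Ent}$ denote differential entropy, and put

$$
\Phi(u)=\mathbb EF_u(x_u)-\tau\operatorname{Ent}(x_u),\qquad E=\sup_u\mathbb EF_u(x_u)<\infty .
$$

Inside each step, $p_u$ is a Gaussian convolution of a law with all moments, which justifies the calculus below. Also, $\Phi$ cannot jump upward at the start of a step. Indeed, the drift is a Lipschitz function of $y_t$, so it lowers the entropy by at most $O(u-t\eta)$, while independent noise raises it.

*Dissipation.* The density satisfies $\partial_up_u=\operatorname{div}(p_ug_u)+\tau\Delta p_u$, where $g_u(x)=\mathbb E[\nabla F_{t\eta}(\theta_t)\mid x_u=x]$. With $\mathcal I$ as in Lemma 9,

$$
\begin{aligned}
\Phi'(u)&=\nu\,\mathbb ER(x_u)-\mathbb E\langle\nabla F_u+\tau\nabla\log p_u,\ g_u+\tau\nabla\log p_u\rangle\\
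&\le\nu\,\mathbb ER(x_u)-\tfrac12\mathcal I+\tfrac12\mathbb E\|\nabla F_u(x_u)-\nabla F_{t\eta}(\theta_t)\|^2 .
\end{aligned}\tag{16}
$$

To bound the last term, let $G=\|\nabla L(\theta_t)\|+\lambda_t\|\nabla R(\theta_t)\|$. Since $R(\theta_t)\le R(y_t)$, we have

$$\lambda_t\|\nabla R(\theta_t)\|\le\sqrt{2M\lambda_tR(y_t)},\qquad\|\nabla L(\theta_t)\|\le\sqrt{2L(y_t)}+\eta\lambda_t\|\nabla R(\theta_t)\|.$$

Hence $\mathbb EG^2\le CME$. Moreover,

$$\|x_u-\theta_t\|\le\eta G+\sqrt{2\tau}\,\|W_u-W_{t\eta}\|,$$

and the change of the regularization strength within a step contributes at most $\nu\eta\|\nabla R(\theta_t)\|\le\eta G$. The last term of (16) is therefore at most

$$C(M^3\eta^2E+M^2\tau\eta d)\le C\nu\varepsilon^2(E+d).$$

Lemma 9 now cancels $\mathcal I$ in (16), leaving

$$\Phi'(u)\le\tfrac\nu2\tilde N(\nu u)+C\nu\varepsilon^2(E+d).$$

Since $\nu T\eta\le3/\varepsilon$, integration gives

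$$
\Phi(u)\le\Phi(\eta)+\tilde\Gamma+C\varepsilon(E+d). \tag{17}
$$

*Initial value.* Put $D=L(w)+d$. The point $x_\eta=y_1$ has law $N(w-\eta\nabla L(w),2\eta\tau I)$. We have:

- $\mathbb EL(y_1)\le L(w)+\eta\tau d$, by smoothness.
- $\lambda_1\mathbb ER(y_1)\le C\varepsilon D$, because $R(y_1)\le d/2+\frac K2\|y_1-w\|^2$.
- $-\tau\operatorname{Ent}(y_1)=\frac{\tau d}2\log\frac1{4\pi e\eta\tau}\le C\varepsilon d$.

Thus $\Phi(\eta)\le L(w)+C\varepsilon D$.

*Removing the entropy.* Comparison with a standard Gaussian and (5) give

$$\operatorname{Ent}(x_u)\le\tfrac d2\log2\pi+\tfrac12\mathbb E\|x_u\|^2\le2d+2\,\mathbb ER(x_u).$$

Since $\mathbb ER(x_u)\le E/\varepsilon$, we get $\tau\operatorname{Ent}(x_u)\le\varepsilon(E+d)$. Taking the supremum over $u$ in (17) yields $E\le L(w)+\tilde\Gamma+C\varepsilon(D+E)$. For $\varepsilon_0$ small, and because $\tilde\Gamma\le64d$, this implies

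$$
E\le L(w)+\tilde\Gamma+C\varepsilon D. \tag{18}
$$

*Final rounding.* We have $\operatorname{sign}\theta_T=\operatorname{sign}y_T$. Let $e=\operatorname{sign}y_T-y_T$, so that $\|e\|^2\le4R(y_T)$ by (5). Smoothness and Young's inequality give

$$
\begin{aligned}
L(\operatorname{sign}y_T)&\le L(y_T)+\sqrt{2L(y_T)}\,\|e\|+\tfrac12\|e\|^2\\
&\le(1+\varepsilon)\Big(L(y_T)+\frac2\varepsilon R(y_T)\Big)\le(1+\varepsilon)F_{T\eta}(y_T).
\end{aligned}
$$

Taking expectations and applying (18) proves both parts of Theorem 2. ∎
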